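\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\K{\mathbb{K}}
\def\H{\mathrm{H}}
\def\I{\mathrm{I}}
\def\EE{\mathcal{E}}
\def\OO{\mathcal{O}}
\def\prox{\mathrm{prox}}
\def\ord{\mathrm{ord}}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{On the existence of decomposition formulas for proximal operators: a branch-width criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adly, Bourdin and Caubet wrote $\prox_{f+g}$ in terms of $\prox_f$ and $\prox_g$ by means of linear combinations, compositions and inversions. We ask which other constructions of convex analysis have such a decomposition formula. We settle the question for all functions $h$ obtained from $f_1,\dots,f_n$ by sums, scalar linear substitutions and partial minimization: a formula exists if and only if the matroid of the construction is series-parallel. In particular there is none for $h(x)=\inf_u \{f_1(u)+f_2(x+u)+f_3(x-u)\}$, however deeply inversions are nested. If operators on a product space $\H^k$ are allowed, the least possible $k$ lies between $(w+1)/2$ and $3w/2$, where $w+1$ is the branch-width of the matroid. The obstruction is already present for explicit elementary functions on the real line. For these we prove that exactly $w$ independent variables are needed to reach $\prox_h$ from the exponential by algebraic operations, compositions and inversions, in a broad sense. As a by-product, the resulting hierarchy of implicitly defined elementary functions is strict, even among functions of one variable.
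\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

Since the work of J.-J.~Moreau \cite{Moreau}, many rules have been found that express the proximal operator of a compound function through those of its ingredients (see, e.g., \cite{BC,Com18,Com23}). This paper is concerned with the limits of such a calculus. The notations are collected in Section~\ref{secnot}.

\paragraph{Motivations from the proximal operator of a sum.}
Let $\H$ be a Hilbert space and let $f,g\in\Gamma_0(\H)$ have intersecting domains. S.~Adly, L.~Bourdin and F.~Caubet proved in \cite{ABC} that, if $\partial(f+g)=\partial f+\partial g$, then
\begin{equation}\label{eqABC}
\prox_{f+g}=\prox_f\circ\prox^f_g,\qquad \prox^f_g=\big(\I+(\prox_g^{-1}-\I)\circ\prox_f\big)^{-1}.
\end{equation}
They also showed in \cite[Appendix~A]{ABC} that linear combinations and compositions of $\I$, $\prox_f^{\pm1}$ and $\prox_g^{\pm1}$ cannot produce $\prox_{f+g}$. What makes \eqref{eqABC} possible is thus the inversion of a compound expression.

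It is natural to ask how far this operation goes. Consider for instance
\begin{equation}\label{eqthree}
h(x)=\inf_{u\in\H}\ \{f_1(u)+f_2(x+u)+f_3(x-u)\}.
\end{equation}
Can $\prox_h$ be obtained from the three operators $\prox_{f_j}$ by finitely many linear combinations, compositions and inversions? The test used in \cite{ABC}, with quadratic functions on $\R$, is of no help here, since the slope of $\prox_h$ is then a rational function of the other slopes.

\paragraph{Width of a construction and main result.}
We treat all the functions
$$h(x)=\inf_{u_1,\dots,u_r\in\H}\ \sum_{j=1}^n f_j(b_{j0}x+b_{j1}u_1+\dots+b_{jr}u_r),$$
where the $b_{ji}$ are fixed real numbers. These coefficients determine an integer $w\geq1$, the \textit{width}, which is the branch-width of the associated matroid minus one. Let $\ord$ be the least $k$ such that $\prox_h$ has a formula whose intermediate operators, possibly set-valued, act between spaces $\H^a$ with $a\leq k$. Our main result (Theorem~\ref{thm1}) is that, in every nonzero Hilbert space,
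$$\frac{w+1}{2}\leq\ord\leq\frac{3w}{2}.$$
Hence a formula on $\H$ itself, such as \eqref{eqABC}, exists exactly when $w=1$. In that case $h$ is built by dilations, sums and infimal convolutions. The construction \eqref{eqthree} has width~$2$, so it has no such formula.

\paragraph{Relationship with elementary functions.}
The lower bound comes from an exact statement of Abel-Ruffini type. In Section~\ref{sec3} we introduce classes $\EE_1\subset\EE_2\subset\cdots$ of analytic germs. The class $\EE_k$ contains the exponential and is stable under algebraic operations, composition and inversion in at most $k$ variables. Already $\EE_1$ contains the logarithm, the Lambert function and the solution of Kepler's equation. For every construction we give explicit elementary convex functions $f_j$ on $\R$ for which a germ of $\prox_h$ lies in $\EE_k$ if and only if $k\geq w$ (Theorem~\ref{thm2}).

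\paragraph{Relationship with earlier works.}
It is classical that a series-parallel circuit of nonlinear resistors is described by nested sums and inverses (see \cite{Duffin} and, for monotone operators, \cite{CS}). Our upper bound extends this observation, and the main novelty is the converse. The impossibility results that we know for proximal operators concern explicit evaluations, as in \cite[Appendix~A]{ABC}, or the memory of splitting algorithms \cite{Ryu,MT}. Results of Liouville type, such as \cite{Ros69}, show that certain inverse functions are not elementary. None of these allows nested inversions. Superposition arguments in the spirit of Hilbert's thirteenth problem do not apply either, because our $\prox_h$ is a function of a single variable. To our knowledge the question has not been considered before.

Our main tool is the theorem of J.~Ax \cite{Ax}. We use it through the difference between a transcendence degree and a linear dimension, following the predimension method of E.~Hrushovski \cite{Hru} as developed for exponential fields in \cite{Zilber,Kirby}. Branch-width is due to N.~Robertson and P.D.~Seymour \cite{RS}. An analogous link between a width parameter and a number of variables is known for conjunctive queries \cite{DKV}.

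\paragraph{Some applications and open questions.}
Section~\ref{sec4} treats \eqref{eqthree} and the Wheatstone bridge, shows that no fixed power of $\H$ suffices for all constructions, and records what is left open.

\subsection{Notations and basics}\label{secnot}

Throughout, $\H\neq\{0\}$ is a real Hilbert space, $\Gamma_0(\H)$ is the set of proper lower semicontinuous convex functions on $\H$, and $\prox_f:=(\I+\partial f)^{-1}$. Sums, compositions and inverses of set-valued maps have their usual meaning \cite{BC}, so they are always defined. A real $b\times a$ matrix acts from $\H^a$ to $\H^b$. If $W$ is a subspace of $\R^a$, then $W\otimes\H$ is the subspace of $\H^a$ defined by the same linear equations.

We fix $n\geq1$ and set $E:=\{0,\dots,n\}$ and $N:=\{1,\dots,n\}$. Let $V$ be a subspace of $\R^E$. For $X\subset E$, we view $\R^X$ as a subspace of $\R^E$. We denote by $V_X$ the orthogonal projection of $V$ on $\R^X$, and we set $V^X:=V\cap\R^X$. The \textit{connectivity function} of $V$ is
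$$\lambda(X):=\dim V_X-\dim V^X=\dim V_X+\dim V_{E\setminus X}-\dim V.$$
It satisfies $\lambda(X)=\lambda(E\setminus X)\leq|X|$, and the submodularity of the rank gives
\begin{align}
\lambda(X\cap Y)+\lambda(X\cup Y)&\leq\lambda(X)+\lambda(Y),\label{eqsub}\\
\lambda(X\setminus Y)+\lambda(Y\setminus X)&\leq\lambda(X)+\lambda(Y).\label{eqposi}
\end{align}

Let $B$ be a matrix whose columns form a basis of $V$. For $\kappa=(\kappa_j)_{j\in E}$ with entries in a field containing $\R$, we consider the symmetric matrix
$$G(\kappa):=B\big(B^\top\mathrm{diag}(\kappa)B\big)^{-1}B^\top,$$
whenever the inverse exists. By Sylvester's rank inequality, its block with rows in $X$ and columns in $E\setminus X$ satisfies
\begin{equation}\label{eqsyl}
\rank G(\kappa)_{X,E\setminus X}\geq\lambda(X).
\end{equation}

\section{Decomposition formulas}\label{sec2}

\subsection{Definitions and main result}

Given $V\subset\R^E$ and $f_1,\dots,f_n\in\Gamma_0(\H)$, we set
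\begin{equation}\label{eqh}
h(x):=\inf\Big\{\sum_{j\in N}f_j(p_j)\ \Big|\ p\in V\otimes\H,\ p_0=x\Big\}.
\end{equation}
We call $V$ a \textit{scheme} if $\lambda(X)\geq1$ for all $\emptyset\neq X\subsetneq E$. Restricting to schemes only discards trivialities. Indeed, if $X\subset N$ and $\lambda(X)=0$, then $V=V^X\oplus V^{E\setminus X}$, and the functions indexed by $X$ just add a constant to $h$.

The formal subdifferential $A_V:\H\rightrightarrows\H$ of $h$ is the map with graph
$$\{(p_0,-v_0)\mid p\in V\otimes\H,\ v\in V^\perp\otimes\H,\ v_j\in\partial f_j(p_j)\text{ for all }j\in N\}.$$
We work under the condition
\begin{equation}\label{eqC}\tag{$\mathrm{C}$}
h\in\Gamma_0(\H)\quad\text{and}\quad\partial h=A_V.
\end{equation}

\begin{remark}\label{remC}
Condition \eqref{eqC} holds if the $f_j$ are finite, differentiable and strongly convex. Indeed, the infimum in \eqref{eqh} is then attained. The convex function $h$ is continuous, since $h(x)\leq\sum_j f_j(e_jx)$ for any $e\in V$ with $e_0=1$. Finally, $y\in\partial h(x)$ if and only if some $p$ with $p_0=x$ minimizes $\sum_jf_j(p_j)-\langle y,p_0\rangle$ on $V\otimes\H$, and this means that $y\in A_V(x)$.
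\end{remark}

\begin{definition}[Order]
A \textit{formula of order $k$} is a finite expression built by sums, compositions and inversions from the symbols $\prox_{f_1},\dots,\prox_{f_n}$ and from real matrices with at most $k$ rows and $k$ columns. Each symbol may occur any number of times. We denote by $\ord(V)$ the least order of a formula that equals $\prox_h$ for all $f_1,\dots,f_n\in\Gamma_0(\H)$ satisfying \eqref{eqC}.
\end{definition}

\begin{definition}[Width]
A \textit{splitting} is a binary tree of nonempty subsets of $N$, with root $N$, in which the leaves are singletons and every other node is the disjoint union of its two children. The \textit{width} $w(V)$ is the least $k$ such that some splitting has $\lambda(X)\leq k$ at all its nodes $X$.
\end{definition}

In the usual convention, $w(V)+1$ is the branch-width of the matroid of the rows of $B$. The equality $w(V)=1$ holds exactly when this matroid is that of a series-parallel network (see \cite{RS,Oxley}). We use this fact only as terminology.

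\begin{example}
If $V=\R(1,1,1)$, then $h=f_1+f_2$ and $w(V)=1$. Condition \eqref{eqC} is the additivity condition of \cite{ABC}, and \eqref{eqABC} is a formula of order~$1$. The scheme $\{p_0=p_1+p_2\}$ gives the infimal convolution and also has width~$1$.
\end{example}

\begin{theorem}\label{thm1}
Every scheme $V$ satisfies
$$\frac{w(V)+1}{2}\leq\ord(V)\leq\frac{3w(V)}{2}.$$
In particular, $\prox_h$ can be written in terms of $\I,\prox_{f_1},\dots,\prox_{f_n}$ by linear combinations, compositions and inversions if and only if $w(V)=1$.
\end{theorem}

The upper bound is proved in Section~\ref{secup}. The lower bound relies on Theorem~\ref{thm2} and is proved in Section~\ref{secback}.

\subsection{Construction of a formula}\label{secup}

For $\emptyset\neq X\subset N$, let $\pi_X$ be the orthogonal projection on $S_X:=V_X\cap(V^X)^\perp$. Set
$$M_X:=\{(p,v)\in\H^X\times\H^X\mid p\in V_X\otimes\H,\ v\perp V^X\otimes\H,\ v_j\in\partial f_j(p_j)\ \forall j\in X\},$$
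and let $A_X$ be the operator with graph $\{(\pi_Xp,\pi_Xv)\mid(p,v)\in M_X\}$. It acts on $S_X\otimes\H$, which we identify with $\H^{\lambda(X)}$ by an orthonormal basis of $S_X$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm1}]
Let $w:=w(V)$ and fix an optimal splitting. We show that $A_X$ is given by a formula of order at most $3w/2$ at every node $X$. At a leaf we have $A_{\{j\}}=\partial f_j=\prox_{f_j}^{-1}-\I$.

Let $X$ have children $X_1$ and $X_2$. Set $W:=V^{X_1}\oplus V^{X_2}$ and $S:=S_{X_1}\oplus S_{X_2}$. Since $W\subset V^X\subset V_X\subset W\oplus S$, there is an orthogonal decomposition
$$S=Q\oplus S_X\oplus Q'\qquad\text{with}\qquad V^X=W\oplus Q,\quad V_X=W\oplus Q\oplus S_X.$$
Thus $(p,v)\in M_X$ if and only if its restrictions belong to $M_{X_1}$ and $M_{X_2}$, and its projection $(s,\sigma)$ on $(S\otimes\H)^2$ satisfies $s\perp Q'\otimes\H$ and $\sigma\perp Q\otimes\H$. The graph of $A_X$ is therefore
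\begin{equation}\label{eqglue}
\{(\pi_Xs,\pi_X\sigma)\mid\sigma\in(A_{X_1}\times A_{X_2})(s),\ s\perp Q'\otimes\H,\ \sigma\perp Q\otimes\H\}.
\end{equation}
Let $L$, $L_1$ and $L_2$ be the orthogonal projections from $Q\oplus S_X$ to $S_X$, $S_{X_1}$ and $S_{X_2}$. Then \eqref{eqglue} reads
$$A_X=\Big(L\circ\big(L_1^\top\circ A_{X_1}\circ L_1+L_2^\top\circ A_{X_2}\circ L_2\big)^{-1}\circ L^\top\Big)^{-1}.$$
Exchanging $s$ and $\sigma$ gives a similar expression of $A_X^{-1}$ in terms of $A_{X_1}^{-1}$ and $A_{X_2}^{-1}$, with $Q'$ in place of $Q$. Since
$$\dim(Q\oplus S_X)+\dim(Q'\oplus S_X)=\lambda(X_1)+\lambda(X_2)+\lambda(X)\leq3w,$$
one of the two expressions only uses matrices of size at most $3w/2$.

Finally, $V=V^N\oplus\R(1,e)$ for some $e\in\R^N$ orthogonal to $V^N$, and then $S_N=\R e$. Viewing $e$ as a map from $\R$ to $S_N$, we get $A_V=e^\top\circ A_N\circ e$. Under \eqref{eqC} we have $\prox_h=(\I+A_V)^{-1}$.
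\end{proof}

\begin{remark}
Suppose that $w(V)=1$. At each node, $S$ is a plane, $S_X$ is spanned by a unit vector $(a,b)$, and either $Q=\{0\}$ or $Q'=\{0\}$. The partial value functions $h_X(s):=\inf\{\sum_{j\in X}f_j(p_j)\mid p\in s+V^X\otimes\H\}$ then satisfy
$$h_X(s)=h_{X_1}(as)+h_{X_2}(bs)\quad\text{or}\quad h_X(s)=\inf_{as_1+bs_2=s}\{h_{X_1}(s_1)+h_{X_2}(s_2)\},$$
with the convention $\infty-\infty=\infty$. So Theorem~\ref{thm1} says that dilations, sums and infimal convolutions account for all the schemes of order~$1$.
\end{remark}

\subsection{Two properties of schemes}

The first lemma says that overlaps do not reduce the width. It is a standard uncrossing argument that goes back to \cite{RS}.

\begin{lemma}\label{lemcover}
For $k\geq1$, let $\mathcal D_k$ be the smallest family of subsets of $N$ that contains the sets with at most one element, and every $X$ with $\lambda(X)\leq k$ that is contained in the union of two members. If $N\in\mathcal D_k$, then $w(V)\leq k$.
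\end{lemma}

\begin{proof}
There is a finite binary tree labeled by subsets of $N$ with $\lambda\leq k$, in which the root has label $N$, the labels of the leaves have at most one element, and every other label is covered by those of the two children. Among such labelings of this tree, choose one that minimizes $\sum\lambda(X)$, and then $\sum|X|$.

Suppose that a label $Y$ is not contained in the label $X$ of its parent. Then $X\neq N$. If $\lambda(X\cap Y)\leq\lambda(Y)$, replace $Y$ by $X\cap Y$. Otherwise $\lambda(X\cup Y)<\lambda(X)$ by \eqref{eqsub}, and we replace $X$ by $X\cup Y$. Either change contradicts minimality. Likewise, if the labels of two siblings meet, then \eqref{eqposi} allows us to remove the intersection from one of them. Hence each inner label is the disjoint union of those of the children. Discarding empty labels and repetitions gives a splitting.
\end{proof}

\begin{lemma}\label{lemc}
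There exists $c\in(0,\infty)^N$ such that $\rho_j:=G(1,c)_{j0}\neq0$ for all $j\in E$.
\end{lemma}

\begin{proof}
The entries of $G=G(1,c)$ are rational functions of $c$. Let $X$ be the set of $j$ such that $\rho_j$ is not identically zero. It contains $0$, because $\rho_0>0$. Let $j\notin X$. Then $G_{j0}\equiv0$, and $0\equiv\partial\rho_j/\partial c_i=-G_{ji}\rho_i$ gives $G_{ji}\equiv0$ for all $i\in X\cap N$. By \eqref{eqsyl} we get $\lambda(X)=0$, so $X=E$. A generic $c$ is therefore suitable.
\end{proof}

\section{Relations with elementary functions}\label{sec3}

\subsection{The number of variables needed to reach $\prox_h$}

A \textit{germ in $a$ variables} is the germ, at some base point of $\C^a$, of a holomorphic map with any number of components. Real analytic maps define germs at real points.

\begin{definition}[Coupling]
A germ $\Phi$ at $\bar z$ is a \textit{coupling} of two germs $\Phi_1$ and $\Phi_2$ if its components are among those of a germ $y=(y_0,y_1,y_2)$ at $\bar z$ with the following properties. For $i=1,2$, the point $y_i(\bar z)$ is the base point of $\Phi_i$. For some polynomial map $P$, the germ $y=y(z)$ solves
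\begin{equation}\label{eqcoup}
P\big(z,y,\Phi_1(y_1),\Phi_2(y_2)\big)=0.
\end{equation}
The derivative $J$ of the left-hand side with respect to $y$ is injective at $(\bar z,y(\bar z))$.

For $k\geq1$, we denote by $\EE_k$ the smallest class that contains the germs of $\exp$ and every coupling, in at most $k$ variables, of two of its members.
\end{definition}

The size of $y_0$ is not restricted, and either $\Phi_i$ can be ignored by prescribing a constant $y_i$. Hence $\EE_k$ contains the polynomial germs in at most $k$ variables. The systems
$$\{y_1=y_2=z,\ y_0=(\Phi_1(y_1),\Phi_2(y_2))\},\qquad\{y_1=z,\ y_2=\Phi_1(y_1),\ y_0=\Phi_2(y_2)\}$$
and $\{\Phi_1(y_1)=z\}$ show that $\EE_k$ is stable under juxtaposition, composition and inversion of local diffeomorphisms. It is similarly stable under sums, products and extraction of simple roots of polynomial equations.

\begin{definition}[Test functions]\label{deftest}
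Take $c$ and $\rho$ as in Lemma~\ref{lemc}, and take $\alpha_1,\dots,\alpha_n>0$ linearly independent over the field $\Q(\rho_1,\dots,\rho_n)$. The \textit{test functions} of $V$ are the strongly convex functions
$$f_j(t):=\frac{c_j}{2}t^2+\sum_{m=2}^{3n}\exp(\alpha_jt^{2m}),\qquad t\in\R,\quad j\in N.$$
\end{definition}

\begin{theorem}\label{thm2}
Let $V$ be a scheme and let $\H=\R$.
\begin{enumerate}
\item[\rm(i)] If the $f_j$ are strongly convex and analytic, and all germs of the $f_j'$ belong to $\EE_1$, then all germs of $\prox_h$ belong to $\EE_{w(V)}$.
\item[\rm(ii)] If the $f_j$ are the test functions and $1\leq k<w(V)$, then no germ of $\prox_h$ belongs to $\EE_k$.
\end{enumerate}
\end{theorem}

In both cases, let $p(x)$ be the minimizer of $\frac12(p_0-x)^2+\sum_jf_j(p_j)$ on $V$, so that $p_0=\prox_h$. It is characterized by
\begin{equation}\label{eqopt}
p\in V,\qquad v\in V^\perp,\qquad v_0=p_0-x,\qquad v_j=f_j'(p_j)\quad(j\in N),
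\end{equation}
and it is analytic on $\R$ by the implicit function theorem.

\begin{proof}[Proof of Theorem~\ref{thm2}\,(i)]
Let $X$ be a node of an optimal splitting. For $s\in S_X$, there is a unique $(p,v)\in M_X$ with $\pi_Xp=s$, obtained by minimizing $\sum_{j\in X}f_j(p_j)$ on $s+V^X$. Call it $\Phi_X(s)$. This is an analytic map in $\lambda(X)\leq w(V)$ variables. At a leaf it is $s\mapsto(s,f_j'(s))$. If $X$ has children $X_1$ and $X_2$, then $\Phi_X$ solves the system
$$(p,v)=\Phi_{X_1}(s_1)+\Phi_{X_2}(s_2),\qquad p-s\in V^X,\qquad v\perp V^X,$$
in the unknowns $(p,v,s_1,s_2)$. A vector in the kernel of $J$ satisfies $\dot v_j=f_j''(p_j)\dot p_j$ for $j\in X$, with $\dot p\in V^X$ and $\dot v\perp V^X$. Thus $\dot p=\dot v=0$ and $\dot s_i=\pi_{X_i}\dot p=0$. The system is therefore a coupling, and by induction the germs of $\Phi_N$ belong to $\EE_{w(V)}$. Replacing the last equations of \eqref{eqopt} by $(p_j,v_j)_{j\in N}=\Phi_N(s)$ gives one more coupling, for the same reason.
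\end{proof}

\subsection{Differentials of the members of $\EE_k$}

Fix $x_0\in\R$. Let $\OO$ be the ring of holomorphic germs at $x_0$ in the variable $x$, and let $\K$ be its field of fractions. Let $d:\K\to\Omega$ be the universal $\C$-linear derivation, so that $\Omega$ is the $\K$-vector space of K\"ahler differentials. All spans and dimensions in $\Omega$ are taken over $\K$.

For a field $\C\subset F\subset\K$, we set $\Omega(F):=\spn dF$. Elements of $\K$ are algebraically independent over $F$ if and only if their differentials are linearly independent modulo $\Omega(F)$ (see \cite{Ros76}). In particular $\dim\Omega(F)=\td F$, the transcendence degree over $\C$. The ordinary derivative induces a linear form $\iota:\Omega\to\K$ with $\iota(du)=u'$.

The formula $\omega(u):=e^{-u}d(e^u)-du$ defines a $\Q$-linear map $\omega:\OO/\C\to\ker\iota$. For a $\Q$-subspace $U$ of $\OO/\C$, we write $\omega_U:=\spn\omega(U)$, and $\dim U$ is taken over $\Q$. The next lemma is due to Ax \cite{Ax} (see also \cite[Theorem~5.1 and Fact~6.4]{Kirby}). We recall the argument.

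\begin{lemma}[Ax]\label{lemax}
If $u_1,\dots,u_r\in\OO/\C$ are linearly independent over $\Q$, with $r\geq1$, then $\omega(u_1),\dots,\omega(u_r)$ are linearly independent over $\K$. Moreover $\td\C(u_1,e^{u_1},\dots,u_r,e^{u_r})\geq r+1$.
\end{lemma}

\begin{proof}
The Lie derivative $b\,du\mapsto b'du+b\,d(u')$ is a well-defined additive map on $\Omega$ \cite{Ros76}, and it kills each $\omega(u_i)$. Hence a shortest linear relation, normalized to have a coefficient equal to $1$, has complex coefficients. Such a relation can be rewritten as $\sum_l\beta_l\,\omega(\tilde u_l)=0$, where the $\beta_l\in\C$ are linearly independent over $\Q$ and the $\tilde u_l$ are integer combinations of the $u_i$, not all trivial. By \cite[Proposition~4]{Ros76}, if $\sum_l\beta_l\,dg_l/g_l\in d\K$ for such $\beta_l$, then every $g_l$ is algebraic over $\C$. So all the $e^{\tilde u_l}$ are constant, a contradiction. The last assertion follows because $du_1\notin\ker\iota$.
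\end{proof}

Now fix $k\geq1$. We consider pairs $(F,U)$, where $F\supset\C$ is a field algebraically closed in $\K$ and $U$ is a finite-dimensional $\Q$-subspace of $\OO/\C$, such that
\begin{equation}\label{eqadm}
u,e^u\in F\ \text{ for all }u\in U,\qquad\text{and}\qquad\td F\leq\dim U+k.
\end{equation}
Among these, the \textit{admissible} pairs are defined inductively. A pair is admissible if $\dim U\leq1$, or if $U=U_1+U_2$ for two admissible pairs $(F_1,U_1)$ and $(F_2,U_2)$.

\begin{lemma}\label{lemadm}
Let $\Phi\in\EE_k$ be a germ in $a$ variables, and let $z\in\OO^a$ be such that $z(x_0)$ is its base point. There is an admissible pair $(F,U)$ such that
$$\Omega(F)=\omega_U+\spn(dz_1,\dots,dz_a)\qquad\text{and}\qquad d\big(\Phi(z)\big)\equiv\Phi'(z)\,dz\pmod{\omega_U}.$$
\end{lemma}

\begin{proof}
Since $a\leq k$, the first identity implies the inequality in \eqref{eqadm}. We use induction on the construction of $\Phi$. For $\exp$, take $U=\Q z$ and let $F$ be the algebraic closure of $\C(z,e^z)$ in $\K$.

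Let $\Phi$ be a coupling of $\Phi_1$ and $\Phi_2$, and write $y$ for the composed germ $y(z)$. The induction hypothesis for $\Phi_i$ and $y_i$ gives a pair $(F_i,U_i)$. Let $U:=U_1+U_2$, and let $F$ be the algebraic closure in $\K$ of the field generated by $z$, $y$, $F_1$ and $F_2$. Applying $d$ to \eqref{eqcoup} gives $P_z\,dz+J\,dy\equiv0$ modulo $\omega_U$. Ordinary differentiation with respect to $z$ gives $P_z+J\,\partial y/\partial z=0$. The matrix $J$ is injective at $x_0$, hence over $\K$. It follows that $dy\equiv(\partial y/\partial z)\,dz$ modulo $\omega_U$, which yields both identities.
\end{proof}

\subsection{Proof of the lower bound for the test functions}

We attach to each admissible pair the set of the functions $f_j$ that it involves, and we show that these sets belong to $\mathcal D_k$.

\begin{proof}[Proof of Theorem~\ref{thm2}\,(ii)]
Suppose that the germ of $\prox_h$ at $x_0$ belongs to $\EE_k$, with $1\leq k<w(V)$. Since $\lambda\leq(n+1)/2$, we have
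\begin{equation}\label{eqnk}
n\geq2k+1.
\end{equation}

\textit{Step 1: linearization.} Let $p$ and $v$ solve \eqref{eqopt}. Set $\kappa_0:=1$, $\kappa_j:=f_j''(p_j)$ for $j\in N$, and $\theta_j:=dv_j-\kappa_j\,dp_j$ for $j\in E$. Then $\theta_0=-dx$, and $\iota(\theta_j)=0$ for $j\in N$. Applying $d$ to the linear conditions $p\in V$ and $B^\top v=0$, and then applying $\iota$, we get
\begin{equation}\label{eqsens}
dp=-G(\kappa)\,\theta,\qquad p_j'=G(\kappa)_{j0}.
\end{equation}
The second identity holds on $\R$ by analyticity. As $f_j'(0)=0$ and $f_j''(0)=c_j$, we have $p_j(0)=0$ and $p_j'(0)=\rho_j\neq0$.

The germs $\xi_{jm}:=\alpha_jp_j^{2m}$, for $j\in N$ and $2\leq m\leq3n$, are linearly independent over $\Q$ in $\OO/\C$. Indeed, suppose that a nontrivial rational combination $\sum q_{jm}\xi_{jm}$ is constant near $x_0$, hence on $\R$. Let $m$ be the least index with some $q_{jm}\neq0$. The Taylor coefficient of $x^{2m}$ at $0$ gives $\sum_jq_{jm}\rho_j^{2m}\alpha_j=0$, contrary to the choice of the $\alpha_j$.

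A direct computation gives
\begin{equation}\label{eqtheta}
\theta_j=\sum_{m=2}^{3n}2m\,\alpha_j\,p_j^{2m-1}e^{\xi_{jm}}\,\omega(\xi_{jm}),\qquad j\in N.
\end{equation}
By Lemma~\ref{lemax}, and since $\iota(\theta_0)=-1$, the forms $\theta_0,\dots,\theta_n$ are linearly independent.

Let $\Xi_j\subset\OO/\C$ be the $\Q$-span of the $\xi_{jm}$, which has dimension $3n-1$. To an admissible pair $(F,U)$ we attach the sets
$$X^-:=\{j\in N\mid\dim(U\cap\Xi_j)\geq n\},\qquad X^+:=\{j\in N\mid p_j\in F\}.$$
A nonzero element of $\Xi_j$ is a nonconstant polynomial in $p_j$, so $X^-\subset X^+$.

\medskip

\textit{Step 2: if $\sum_{j\in E}b_j\theta_j\in\omega_U$ with $b_j\in\K$, then $b_j=0$ for all $j\notin X^-$.} Applying $\iota$ gives $b_0=0$. Let $Y:=\{j\mid b_j\neq0\}$, which we may assume nonempty, and let $\Xi:=\bigoplus_{j\in Y}\Xi_j$. Let $q$ be the codimension of $U\cap\Xi$ in $\Xi$.

Let $\ell$ be a $\Q$-linear form on $\OO/\C$ that vanishes on $U$. By Lemma~\ref{lemax}, the map $\omega(u)\mapsto\ell(u)$ extends to a $\K$-linear form, which vanishes on $\omega_U$. Hence \eqref{eqtheta} gives
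$$\sum_{j\in Y}\sum_{m=2}^{3n}\ell(\xi_{jm})\,\big(2m\,\alpha_j\,b_j\,p_j^{2m-1}\big)\,e^{\xi_{jm}}=0.$$
The factors in parentheses are nonzero. As $\ell$ varies, we thus obtain $q$ independent linear relations among these $e^{\xi_{jm}}$ over the field $\C(p_j,b_j\mid j\in Y)$. The field generated by the $p_j$, $b_j$ and $e^{\xi_{jm}}$ with $j\in Y$ therefore has transcendence degree at most $2|Y|+\dim\Xi-q$. By Lemma~\ref{lemax}, this degree is at least $\dim\Xi+1$. So $q\leq2n-1$, and $\dim(U\cap\Xi_j)\geq3n-1-q\geq n$ for all $j\in Y$.

\medskip

\textit{Step 3: if $X^-\subset X\subset X^+$, then $\lambda(X)\leq k$.} Let $D:=\spn\{dp_j\mid j\in X\}$, a subspace of $\Omega(F)$. By \eqref{eqadm} and Lemma~\ref{lemax}, $\omega_U$ has codimension at most $k$ in $\Omega(F)$. So $D\cap\omega_U$ has codimension at most $k$ in $D$. By \eqref{eqsens} and Step~2, we have $D\cap\omega_U\subset\spn\{\theta_j\mid j\in X\}$. The image of $D$ modulo this last space thus has dimension at most $k$. By \eqref{eqsens}, this dimension is $\rank G(\kappa)_{X,E\setminus X}$, and \eqref{eqsyl} concludes.

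\medskip

\textit{Step 4: if $U=U_1+U_2$ with $(F_i,U_i)$ admissible, then $X^-\subset X_1^+\cup X_2^+$.} Here $X_i^+$ is attached to $(F_i,U_i)$. Suppose that $j\in X^-$ and $p_j\notin F_1\cup F_2$. Then $p_j$ is transcendental over both fields. Choose $n$ independent elements of $U\cap\Xi_j$ and write them as
$$R_i(p_j)=u_i+\tilde u_i,\qquad u_i\in U_1,\quad\tilde u_i\in U_2,\quad1\leq i\leq n.$$
The $R_i/\alpha_j$ are linearly independent rational polynomials without constant term. So the derivatives $R_i'$ are linearly independent over every field containing $\C$.

We claim that $\tilde u_1,\dots,\tilde u_n$ are algebraically independent over $F_0:=F_1\cap F_2$. Otherwise, applying $d$ to a relation of least degree gives $\sum_ib_i\,d\tilde u_i\in\Omega(F_0)$, with $b_i\in F_2$ not all zero. Then
$$\Big(\sum_ib_iR_i'(p_j)\Big)dp_j=\sum_ib_i\,du_i+\sum_ib_i\,d\tilde u_i\in\Omega(F_1).$$
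Since $dp_j\notin\Omega(F_1)$, we get $\sum_ib_iR_i'(p_j)=0$. This makes $p_j$ algebraic over $F_2$, which proves the claim.

Hence $\spn(d\tilde u_1,\dots,d\tilde u_n)$ is a subspace of $\Omega(F_2)$ of dimension $n$ that meets $\Omega(F_0)$ only at $0$. It is contained in $\Omega(F_1)+\K\,dp_j$, so its intersection with $\Omega(F_1)$ has dimension at least $n-1$. Together with Lemma~\ref{lemax}, this gives
\begin{align*}
\dim\big(\Omega(F_1)\cap\Omega(F_2)\big)&\geq\td F_0+n-1\geq\dim(U_1\cap U_2)+n-1,\\
\dim\big(\Omega(F_1)+\Omega(F_2)\big)&\geq\dim(U_1+U_2)+1.
\end{align*}
Adding these, we obtain $\td F_1+\td F_2\geq\dim U_1+\dim U_2+n$. Then \eqref{eqadm} yields $n\leq2k$, which contradicts \eqref{eqnk}.

\medskip

\textit{Step 5: conclusion.} We show by induction that $X^+\in\mathcal D_k$ for every admissible pair. If $\dim U\leq1$, then $X^-=\emptyset$ because $n\geq3$. Otherwise Steps~3 and~4 and the induction hypothesis give $X^-\in\mathcal D_k$. In both cases, Step~3 allows us to add the elements of $X^+\setminus X^-$ one at a time without leaving $\mathcal D_k$.

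Now apply Lemma~\ref{lemadm} to $\Phi=\prox_h$ and $z=x$. With \eqref{eqsens} and the symmetry of $G(\kappa)$, we get an admissible pair such that
$$-\sum_{j\in N}p_j'\,\theta_j=dp_0-p_0'\,dx\in\omega_U.$$
No $p_j'$ is the zero germ, so Step~2 gives $X^-=X^+=N$. Thus $N\in\mathcal D_k$, and Lemma~\ref{lemcover} gives $w(V)\leq k$, a contradiction.
\end{proof}

\subsection{Back to decomposition formulas}\label{secback}

A formula may invert singular or set-valued operators, whereas couplings are nonsingular. Appendix~\ref{app} deals with this difference. It leads to the following result, in which the coefficients of the formula may depend on the test functions.

\begin{proposition}\label{propcount}
Let $\H=\R$ and let $2k-1<w(V)$. Let $T:\R\rightrightarrows\R$ be the value of a formula of order $k$ at the test functions. If the graph of $T$ has empty interior, then $\prox_h(x)\in T(x)$ for at most countably many $x$.
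\end{proposition}

\begin{proof}
By Proposition~\ref{propcell}, the graph of $T$ is a countable union of points and of arcs $\{y=\varphi(x)\}$ or $\{x=\varphi(y)\}$, where $\varphi$ is analytic on an open interval and has its germs in $\EE_{2k-1}$. If such an arc meets the graph of $\prox_h$ at uncountably many points, then analyticity gives $\prox_h=\varphi$ or $\prox_h\circ\varphi=\I$ on the interval. Either way, a germ of $\prox_h$ belongs to $\EE_{2k-1}$, contrary to Theorem~\ref{thm2}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm1}]
Consider a valid formula of order $k$. Write $\H=\R\times\H'$ and apply it to the functions $(t,y)\mapsto f_j(t)+\frac12\Vert y\Vert^2$, where the $f_j$ are the test functions. Condition \eqref{eqC} holds by Remark~\ref{remC}. The construction \eqref{eqh}, the proximal operators and all the operations in a formula act separately on the two factors. So the same formula, evaluated on $\R$ at the test functions, equals $\prox_h$. Proposition~\ref{propcount} then gives $2k-1\geq w(V)$.
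\end{proof}

\section{Some applications and open questions}\label{sec4}

\subsection{Two constructions without a formula of order one}

\begin{example}
The scheme of \eqref{eqthree} is $V=\{(x,u,x+u,x-u)\mid x,u\in\R\}$. Every pair $X$ has $\lambda(X)=2$, and every splitting contains a pair. Hence $w(V)=2$, and there is no formula of order~$1$. For $c=(1,2,1)$ we find $\rho=\frac1{15}(4,-1,3,5)$, so we may take
$$f_j(t)=\frac{c_j}{2}t^2+\sum_{m=2}^{9}\exp\big(\sqrt j\,t^{2m}\big),\qquad j=1,2,3.$$
For these data, $\prox_h$ is an analytic function on $\R$ of which no germ can be obtained from $\exp$ and $\log$ by algebraic operations, compositions and inversions in one variable. On the other hand, if $B_0,\dots,B_n$ are the rows of $B$, then \eqref{eqC} always gives
$$\prox_h=B_0\circ\Big(B_0^\top B_0+\sum_{j\in N}B_j^\top\circ(\prox_{f_j}^{-1}-\I)\circ B_j\Big)^{-1}\circ B_0^\top.$$
This formula has order $\dim V$, so $\ord(V)=2$ here. Since $w(V)\leq(n+1)/2$, no scheme with fewer than three functions lacks a formula of order~$1$.
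\end{example}

\begin{example}
The Wheatstone bridge corresponds to
$$h(x)=\inf_{u,u'\in\H}\ \{f_1(u)+f_2(u')+f_3(u-u')+f_4(x-u)+f_5(x-u')\}.$$
Any two of the six linear forms $x$, $u$, $u'$, $u-u'$, $x-u$, $x-u'$ have rank~$2$, and any four have rank~$3$. So every pair has $\lambda=2$, and there is no formula of order~$1$. In the language of circuits, the characteristic $\partial h$ of a nonlinear bridge cannot be written from those of its five resistors by scalings, sums, compositions and inversions, even with repetitions.
\end{example}

\subsection{Strictness of the hierarchies}

\begin{proposition}
For every $r\geq2$, there is a scheme with $\ord(V)\geq(r+1)/2$, and there is a proximal operator on $\R$ all of whose germs belong to $\EE_r\setminus\EE_{r-1}$.
\end{proposition}

\begin{proof}
Let $n=3r-1$, and let $V$ consist of the vectors of values at $0,\dots,n$ of the polynomials of degree less than $r$. Then $\lambda(X)=\min(|X|,r,3r-|X|)$. In any splitting, descend from the root to a largest child until the size is at most $2r$. The node reached has at least $r$ elements, so $w(V)=r$. Apply Theorems~\ref{thm1} and~\ref{thm2}.
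\end{proof}

Every germ defined by a nonsingular system of polynomial equations in some unknowns and their exponentials belongs to some $\EE_k$. The proposition shows that no fixed $k$ suffices, even when the system depends on a single parameter.

\begin{remark}
Theorem~\ref{thm2} is exact for every width, but for $w(V)\geq2$ Theorem~\ref{thm1} locates $\ord(V)$ only within a factor~$3$. We do not know its exact value in general. Steps~2 and~4 use the large number of exponentials in each test function, and we do not know whether one exponential per function would suffice. Finally, the restriction to scalar matrices is essential: if $\dim\H=\infty$, arbitrary bounded operators would identify $\H^k$ with $\H$.
\end{remark}

\appendix

\section{A structure result for the graph of a formula}\label{app}

Fix $k\geq1$ and $\H=\R$. For $m\leq2k$, a \textit{cell} of $\R^m$ is a set of one of the following types: a point; an open ball; or, up to a permutation of the coordinates, the graph of an analytic map on an open ball of $\R^a$, with $1\leq a<m$, whose germs belong to $\EE_{2k-1}$. We adapt the classical stratification of analytic zero sets by successive derivatives, while keeping track of the number of variables.

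\begin{lemma}\label{lemder}
If $\Phi\in\EE_r$, then $(\Phi,\Phi')\in\EE_r$.
\end{lemma}

\begin{proof}
This is clear for $\exp$. For a coupling, add to \eqref{eqcoup} a matrix unknown $Y$ and the equation $P_z+JY=0$, whose solution is $Y=\partial y/\partial z$. The new system is polynomial in $z$, $y$, $Y$, $\Phi_i(y_i)$ and $\Phi_i'(y_i)$. Its derivative with respect to $(y,Y)$ is block triangular with injective diagonal blocks. So $(\Phi,\Phi')$ is a coupling of $(\Phi_1,\Phi_1')$ and $(\Phi_2,\Phi_2')$, and we conclude by induction.
\end{proof}

\begin{proposition}\label{propcell}
At the test functions, the graph of every formula of order $k$ is a countable union of cells.
\end{proposition}

\begin{proof}
This holds for matrices, and for $\prox_{f_j}$, whose inverse is $t\mapsto t+f_j'(t)$. Inversion permutes coordinates. Sums and compositions distribute over unions of graphs. So it suffices to treat a set
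$$C=\{z\in\R^m\mid(z,z_1,z_2)\in L\text{ for some }z_1\in C_1,\ z_2\in C_2\},$$
where $m\leq2k$, $L$ is a linear subspace, and $C_1$ and $C_2$ are cells.

Write $C_i=\Phi_i(O_i)$, where $O_i$ is an open ball and $\Phi_i$ is constant, or the identity, or has its germs in $\EE_{2k-1}$. Let $O:=\R^m\times O_1\times O_2$, with points $y=(z,y_1,y_2)$ and projection $\pi(y):=z$. Let $\mathcal R$ be the algebra of functions on $O$ generated by the coordinates, the components of $\Phi_1(y_1)$ and $\Phi_2(y_2)$, and all their partial derivatives. It is stable under partial differentiation. Summing the squares of the equations of $L$, we get $C=\pi(\{\varphi=0\})$ for some $\varphi\in\mathcal R$.

Call \textit{patch} a connected open subset of a manifold $\{g=0,\ \rank g'=r\}\subset O$, where $g\in\mathcal R^r$ and $r\geq0$. As $O$ is a patch, the two following claims complete the proof.

\medskip

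\textit{Claim 1: if $Z$ is a patch and $\varphi\in\mathcal R$ does not vanish identically on $Z$, then $Z\cap\{\varphi=0\}$ is a countable union of patches of smaller dimension.} We use induction on $\dim Z$, the case of a point being trivial. By Cramer's rule, there are finitely many vector fields with coefficients in $\mathcal R$ that span $\ker g'$ at every point of $Z$. Let $y\in Z$ be a zero of $\varphi$. Since $Z$ is connected and $\varphi$ is analytic, some iterated derivative of $\varphi$ along these fields is nonzero at $y$. Take a shortest one, and remove its last derivation. We obtain $\psi\in\mathcal R$ with $\psi(y)=0$ and $\rank(g,\psi)'(y)=r+1$.

Only countably many $\psi$ arise in this way. The components of the sets $Z\cap\{\psi=0,\ \rank(g,\psi)'=r+1\}$ thus form a countable family of patches of dimension $\dim Z-1$ that covers $Z\cap\{\varphi=0\}$. On each of them, either $\varphi$ vanishes identically or the induction hypothesis applies.

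\medskip

\textit{Claim 2: if $Z$ is a patch, then $\pi(Z)$ is a countable union of cells.} We use induction on $\dim Z$ again. Let $a$ be the maximal rank of $\pi|_Z$. If $a=0$, then $\pi(Z)$ is a point. Otherwise, the points of smaller rank are the zeros in $Z$ of the sum of the squares of the minors of size $r+a$ of $(g,\pi)'$. They are handled by Claim~1 and the induction hypothesis.

Let $\bar y$ be a point of rank $a$. Choose a tuple $\ell_1$ of $a$ coordinates of $z$, and a tuple $\ell_2$ of further coordinates of $y$, such that $(\ell_1,\ell_2)$ maps a neighborhood $Z'$ of $\bar y$ in $Z$ diffeomorphically onto a product of balls $\Delta_1\times\Delta_2$. Since $\pi|_Z$ has rank at most $a$ and has $\ell_1$ among its components, it does not depend on $\ell_2$ in this chart. Hence $\pi(Z')=\{\pi(y(s))\mid s\in\Delta_1\}$, where $y(s)\in Z'$ solves the nonsingular system
$$g(y)=0,\qquad\ell_1(y)=s,\qquad\ell_2(y)=\ell_2(\bar y).$$
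If $a=m$, then $\pi(Z')$ is a ball. Otherwise $a\leq2k-1$ and $\pi(Z')$ is a graph over $\Delta_1$. The system is polynomial in $s$, $y$ and finitely many derivatives of $\Phi_1$ at $y_1$ and of $\Phi_2$ at $y_2$. If $\Phi_i$ is constant or the identity, we count $y_i$ among the auxiliary unknowns $y_0$. If not, Lemma~\ref{lemder} shows that the derivatives of $\Phi_i$ involved are components of a single member of $\EE_{2k-1}$. So the germs of $s\mapsto\pi(y(s))$ are couplings in $a$ variables of members of $\EE_{2k-1}$, and $\pi(Z')$ is a cell. Countably many neighborhoods $Z'$ cover the points of rank~$a$.
\end{proof}

\end{document}
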